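\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Loss-Minimizing Randomization of Discrete Loads and Sharp Voltage Margins in Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers distribution networks in which discrete loads of different sizes realize relaxed set points at random. The set points fix the distribution of each load but leave the joint distribution free, and we ask how much voltage fluctuation is then unavoidable. For the linearized model of a radial feeder, we prove that every joint distribution minimizing the expected line losses keeps the peak-to-peak voltage at each node within the largest step that a single device causes at that node. The bound holds at all nodes simultaneously and cannot be lowered at any of them. A topology admits this guarantee if and only if every cycle of length at least four passes through the substation. With $k$ independent loops, the worst-case fluctuation is $\Theta(\sqrt{k\log\log k/\log k})$ single-device steps, regardless of the numbers of nodes and devices. For radial feeders we also give an exchange algorithm, with which a two-timescale stochastic dual method almost surely violates the voltage limits only finitely often.
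\end{abstract}

\section{Introduction}

Thermostatically controlled loads, electric vehicles, and similar resources can support voltage regulation, but many of them run at only a few power levels. A common approach is to switch them at random and to enforce the network constraints with a prescribed probability; see, e.g.,~\cite{hassan,jang}. Deterministic approximation algorithms for discrete demands are also available~\cite{khonji}, but they do not reproduce a given set point for each customer on average.

Zhou, Liu, Dall'Anese, and Chen~\cite{zhou} proposed a stochastic dual algorithm in which each customer responds to prices with a relaxed set point and then draws a feasible level with that mean. They bounded the voltage variance by a quantity proportional to the number of discrete devices, and tightened the voltage limits using Chebyshev's inequality. The variance bound in the online extension~\cite{zhou2} also grows with the number of devices.

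However, the dual algorithm needs only that each draw has the correct mean, so the dependence between draws is a design variable. In this paper we ask how small it can make the fluctuation \emph{at every node at once}. The natural unit at node $i$ is the largest voltage step $\sigma_i$ that one device causes there, which is small near the substation and larger at the feeder ends. Our answer has three parts: 1)~on a radial feeder, minimizing the expected losses gives peak-to-peak fluctuation at most $\sigma_i$ at each node $i$, and this is optimal; 2)~such a guarantee is possible exactly when no cycle of length at least four avoids the substation; and 3)~with $k$ loops, the optimal multiple of $\sigma_i$ has order $\sqrt{k\log\log k/\log k}$.

Two special cases of 1) follow from known results. For devices of equal size, one can round all line flows together by total unimodularity. For a single weighted sum, a range of one largest weight is attainable. Both facts can be found in~\cite{budish}, and the second was recently extended to matroid bases~\cite{berczi}. For several weighted sums, one-item guarantees can fail, as the counterexample to the weighted carpooling conjecture in~\cite{berczi} shows. In our setting, keeping every line flow within one device can lose a factor linear in the number $N$ of nodes (Section~\ref{sec:flows}). General discrepancy bounds~\cite{spencer,lsv} give $O(\sqrt N)\,\sigma_i$ on any network. To our knowledge, none of 1)--3) was known.

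Several of our tools are borrowed. Exchanging blocks of coordinates to lower a convex cost is the idea of block rearrangement~\cite{bernard}. A link between local minima of a quadratic error and pointwise error bounds appears in halftoning~\cite{lieberman}. The proof of 3) adapts the determinant and spectral arguments for linear circuits~\cite{morgenstern,chazelle}, and uses partial coloring~\cite{lm}, binary rounding~\cite{lsv,doerr}, and the volume argument of~\cite{lsv}.

Section~\ref{sec:model} gives the model and the question. Section~\ref{sec:design} states the results and the algorithm, Section~\ref{sec:app} works through two examples, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Network Model}

Let $G$ be a connected simple graph on $\cN\cup\{0\}$, where $\cN=\{1,\dots,N\}$ and node $0$ is the substation. Line $e$ has resistance $r_e>0$, and we write $c_e=1/r_e$. Let $L$ be the Laplacian with weights $c_e$, with row and column $0$ removed. For real and reactive injections $p,q$, we use the linear voltage model
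\begin{equation}
\hat v=Rp+Xq+v^0,\qquad R=L^{-1},\label{eq:model}
\end{equation}
and the corresponding line losses $p^\top Rp+q^\top Rq$. The matrix $R$ is positive definite and entrywise nonnegative. The network is \emph{radial} if $G$ is a tree. In that case $R_{ij}$ is the resistance shared by the paths from $0$ to $i$ and to $j$.

Let $H$ be $G$ with node $0$ deleted. The \emph{number of loops} is the dimension of the cycle space of $H$. Thus rings closed through the substation are not counted.

\begin{remark}
For radial networks, \eqref{eq:model} is the LinDistFlow model~\cite{baran}, with arbitrary reactances. For meshed networks it is the flat-voltage linearization when all lines have the same ratio of reactance to resistance. All our guarantees concern this single-phase linear model.
\end{remark}

\subsection{Node and Device Model}

Let $\cD$ be a set of $D$ discrete devices. As in~\cite{zhou}, they switch real power only. Device $d$ is located at node $n_d\in\cN$, and a node may host any number of devices. The relaxed set point of $d$ lies between two adjacent feasible levels $\underline p_d$ and $\underline p_d+w_d$, where $w_d>0$. We write the relaxed and the implemented injections as
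\[
p_d^*=\underline p_d+w_dx_d,\qquad p_d=\underline p_d+w_d\xi_d,
\]
with $x_d\in[0,1]$ and $\xi_d\in\{0,1\}$. Define
\begin{equation}
S_{id}:=w_dR_{in_d},\qquad \sigma_i:=\max_{d\in\cD}S_{id}.\label{eq:sigma}
\end{equation}
If $\hat v^*$ is the voltage at the relaxed set points and all other injections are fixed, then $\hat v-\hat v^*=S(\xi-x)$.

\subsection{Problem Formulation}

A \emph{recovery} of $x$ is a distribution of $\xi\in\{0,1\}^{\cD}$ with $E[\xi]=x$. Each device has the same individual distribution under every recovery, and hence the same expected cost. The \emph{ripple} of a recovery at node $i$ is
\[
\Delta_i:=\max\big\{(S(\xi-\xi'))_i:\ \xi,\xi'\text{ in the support}\big\}.
\]
The voltage $\hat v_i$ has mean $\hat v_i^*$ and lies in an interval of length $\Delta_i$. Therefore
\begin{equation}
|\hat v_i-\hat v_i^*|\le\Delta_i\ \text{ always},\qquad Var(\hat v_i)\le\Delta_i^2/4.\label{eq:conseq}
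\end{equation}

Let $\kappa(G)$ be the least number such that, for all resistances, devices, and set points on $G$, some recovery has $\Delta_i\le\kappa(G)\sigma_i$ for every $i\in\cN$. Our problem is to determine $\kappa$ and to find such recoveries.

\section{Recovery Design and Analysis}\label{sec:design}

\subsection{Loss Minimization on Radial Feeders}

For $s,s'\in\mathbb R^{\cD}$, put
\[
\ip{s}{s'}:=\sum_{d,d'\in\cD}s_dw_dR_{n_dn_{d'}}w_{d'}s'_{d'}.
\]
The expected losses under a recovery exceed the losses at the relaxed set points by $E[\ip{\xi-x}{\xi-x}]$. We call a recovery \emph{loss-minimizing} if it minimizes this quantity. One exists, because the recoveries of $x$ form a nonempty polytope.

\begin{theorem}\label{th:radial}
On a radial network, every loss-minimizing recovery satisfies $\Delta_i\le\sigma_i$ for all $i\in\cN$. In particular,
\[
|\hat v_i-\hat v_i^*|\le\sigma_i\ \text{ always},\qquad Var(\hat v_i)\le\sigma_i^2/4.
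\]
As bounds valid for all $x$, none of these three can be lowered, at any node of any network and for any set of devices.
\end{theorem}

Thus the operator can guarantee $|\hat v_i-\hat v_i^*|\le\delta_i$ for all nodes and set points if and only if $\delta_i\ge\sigma_i$ for each $i$. There is no tradeoff between the margins of different nodes, or between these margins and the losses.

The proof uses only local optimality. For $s\in\{-1,0,1\}^{\cD}$ and $T\subseteq\cD$, let $s_T$ agree with $s$ on $T$ and vanish elsewhere. Define the \emph{gain}
\[
\Gamma_s(T):=\ip{s_T}{s-s_T}.
\]
If two binary vectors $\xi,\xi'$ with $s=\xi-\xi'$ exchange their coordinates in $T$, they become $\eta=\xi-s_T$ and $\eta'=\xi'+s_T$. Their sum is unchanged, and
\begin{equation}
\ip{\eta}{\eta}+\ip{\eta'}{\eta'}=\ip{\xi}{\xi}+\ip{\xi'}{\xi'}-2\Gamma_s(T).\label{eq:swap}
\end{equation}
A \emph{cluster} is either a single device or the set $\cD_j$ of all devices at or downstream of a node $j\in\cN$.

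\begin{lemma}\label{lem:key}
Let the network be radial, $s\in\{-1,0,1\}^{\cD}$, and $\gamma\ge0$. If $\Gamma_s(T)\le\gamma$ for every cluster $T$, then
\[
|(Ss)_i|\le\sigma_i+2\sqrt{\gamma DR_{ii}}\qquad\text{for all }i\in\cN.
\]
\end{lemma}

\subsection{Meshed Networks}

We next identify all topologies on which one step suffices.

\begin{theorem}\label{th:top}
If $H$ has no cycle of length at least four, then every loss-minimizing recovery satisfies $\Delta_i\le\sigma_i$ for all $i$, and $\kappa(G)=1$. Otherwise $\kappa(G)\ge8/7$.
\end{theorem}

The first case includes ring mains and feeders supplied from both ends. For the other topologies, let $\kappa_k$ be the supremum of $\kappa(G)$ over all networks with at most $k$ loops, and put
\[
\psi(k):=\sqrt{k\ln\ln k/\ln k}.
\]

\begin{theorem}\label{th:loops}
There are absolute constants $C_1,C_2>0$ such that $C_1\psi(k)\le\kappa_k\le C_2\psi(k)$ for all $k\ge3$.
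\end{theorem}

The rate arises as follows. With $k$ loops, the minors of the normalized sensitivity matrix are at most $2^k$. After a reduction to $O(k)$ nodes, this leaves only $O(k/\ln k)$ large singular values. Balancing that many variables against $O(k)$ constraints costs $\psi(k)$. Conversely, a network wired as about $\ln\ln k$ fast Walsh--Hadamard transforms attains this rate. That network is a worst-case construction and does not resemble a practical feeder.

\subsection{Exchange Algorithm}

Exact loss minimization is NP-hard, since for $N=1$ and $x_d\equiv1/2$ it is number partitioning. By Lemma~\ref{lem:key}, an approximate local minimum is enough. Consider a radial network, and discard the nodes with $\sigma_i=0$, which no device affects. Fix $\epsilon\in(0,1]$ and set
\[
Q:=\Big\lceil\frac{2D}{\epsilon}\Big\rceil,\qquad
\gamma:=\frac{\epsilon^2}{16D}\min_i\frac{\sigma_i^2}{R_{ii}}.
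\]

\begin{algorithm}
\caption{Recovery by cluster exchanges}\label{alg}
\begin{algorithmic}[1]
\STATE Round each $x_d$, independently and without bias, to an adjacent multiple $y_d$ of $1/Q$.
\STATE For $t=1,\dots,Q$, set $\xi^t_d=1$ if $t\le Qy_d$, and $\xi_d^t=0$ otherwise.
\WHILE{$\Gamma_{\xi^t-\xi^{t'}}(T)>\gamma$ for some $t,t'$ and cluster $T$}
\STATE For the first such triple, exchange the coordinates in $T$ between $\xi^t$ and $\xi^{t'}$.
\ENDWHILE
\STATE Output $\xi^t$ for a uniformly random $t$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pro:alg}
Algorithm~\ref{alg} stops after at most $24\chi D^4/\epsilon^3$ exchanges, where
$\chi:=\max_d(w_d^2R_{n_dn_d})\cdot\max_i(R_{ii}/\sigma_i^2)$. Its output is a recovery of $x$ with
\[
|\hat v_i-\hat v_i^*|\le(1+\epsilon)\sigma_i,\qquad Var(\hat v_i)\le(1+\epsilon)^2\sigma_i^2/4
\]
for all $i$. If $Qx$ is integral, then also $\Delta_i\le(1+\epsilon)\sigma_i$.
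\end{proposition}

\begin{remark}
The operator must learn $(n_d,w_d,x_d)$ and return one bit to each device. Cost functions remain private. Because of the factor $\chi$, the bound on the running time is only pseudo-polynomial.
\end{remark}

\subsection{Stochastic Dual Algorithm with Robust Limits}

We now insert this recovery into the two-timescale method of~\cite{zhou}. Let $z=(z_S,z_F)\in\cZ=\cZ_S\times\cZ_F$ collect the relaxed injections of the slow discrete devices and of the fast continuous devices. Let $C(z)$ be their total cost. Write the tightened limits $\underline v+\delta\le\hat v\le\overline v-\delta$ as $g(z)\le0$, with $g$ affine.

\begin{assumption}\label{as}
The sets $\cZ_S,\cZ_F$ are convex and compact. The cost $C(z)=C_S(z_S)+C_F(z_F)$ is continuous and strongly convex. Some $z\in\cZ$ has $g(z)<0$. The stepsizes $\lambda_\nu>0$ are nonincreasing, with $\sum\lambda_\nu=\infty$ and $\sum\lambda_\nu^2<\infty$.
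\end{assumption}

Let $z^{\rm opt}$ minimize $C$ over $\cZ$ subject to $g\le0$. The customers' response to prices $\mu$ is
\[
z^\sharp(\mu):=\arg\min_{z\in\cZ}\ C(z)+\mu^\top g(z).
\]
Fix an integer $M\ge1$. If $M$ divides $\nu$, then $z_S(\nu+1)$ is recovered from $z_S^\sharp(\mu(\nu))$ by Algorithm~\ref{alg}. Otherwise $z_S(\nu+1)=z_S(\nu)$. At every iteration,
\begin{subequations}\label{eq:dual}
\begin{align}
z_F(\nu+1)&=z_F^\sharp(\mu(\nu)),\\
\mu(\nu+1)&=\big[\mu(\nu)+\lambda_\nu g(z(\nu+1))\big]_+.
\end{align}
\end{subequations}
Let $\bar\sigma_i$ be given by \eqref{eq:sigma} with $w_d$ the largest gap between adjacent levels of device $d$.

\begin{proposition}[robust implementation]\label{pro:loop}
Let the network be radial, let Assumption~\ref{as} hold, and let $\delta_i>(1+\epsilon)\bar\sigma_i$ for all $i$. Then, almost surely, $z^\sharp(\mu(\nu))\to z^{\rm opt}$, and the implemented voltages satisfy $\underline v\le\hat v\le\overline v$ at all but finitely many iterations.
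\end{proposition}

\section{Application Scenarios}\label{sec:app}

\subsection{Variance and Margin}

The variance bound of~\cite{zhou} is $\frac D4\max_dw_d^2\sum_jR_{ij}^2$, which is at least $D\sigma_i^2/4$. Theorem~\ref{th:radial} therefore improves it by a factor of at least $D$ at every node.

For the IEEE 37-node feeder with $D=375$ loads, \cite{zhou} reports that its bound gives $Var(\hat v_i)/(2\delta^2)\le5\%$ with $\delta=0.015$~p.u. These figures imply $375\,\sigma_i^2/4\le2.25\times10^{-5}$, so $\sigma_i<0.0005$~p.u. Within the linear model, a margin thirty times smaller thus rules out every violation caused by recovery. The loads in that example are identical, so rounding the line flows would also achieve this. The next example shows that unequal loads are different.

\subsection{Balancing Flows versus Minimizing Losses}\label{sec:flows}

Take the path $0,1,\dots,N$ with $N$ even. Choose the resistances so that $R_{jj}=4^j$ for even $j$ and $R_{jj}=4^j/2$ for odd $j$. At node $j$ place one device with $w_j=4^{-j}$ and $x_j=1/2$. Then $S_{Nj}$ alternates between $1/2$ and $1$, and $\sigma_N=1$.

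Suppose a recovery confines each line flow $\sum_{l\ge j}w_l\xi_l$ to an interval of length $w_j$, the largest step downstream. We claim that the $\xi_j$ must alternate. Assume that $\xi_{j+1},\dots,\xi_N$ do. Then the flow $\sum_{l>j}w_l\xi_l$ takes two values, the larger when $\xi_{j+1}=1$. The events $(\xi_j,\xi_{j+1})=(1,1)$ and $(0,0)$ have equal probability, and their flows on line $j$ differ by more than $w_j$. Both are therefore impossible, which proves the claim by induction.

The two alternating patterns give $\Delta_N=N/4$. A loss-minimizing recovery gives $\Delta_N\le1$.

\section{Conclusion}\label{sec:conc}

We have determined how much voltage fluctuation is forced by unbiased recovery of discrete loads. On radial feeders it is one local device step at each node, and minimizing the expected losses attains it. We also characterized the topologies with this property and found the order of growth in the number of loops. An exact polynomial-time algorithm, mixed power factors, and the nonlinear power flow equations remain open.

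\appendix

\subsection{Proof of Lemma~\ref{lem:key}}

Write $u=Ss$ and $\rho_j=R_{jj}$, with $u_0=\rho_0=0$. Since $\Gamma_{-s}=\Gamma_s$, it suffices to bound $u_i$ from above. For $j\in\cN$ with parent $j'$, put
\[
B_j:=\sum_{d\in\cD_j}s_dw_d,\qquad A_j:=\sum_{d\notin\cD_j}s_dw_dR_{jn_d}.
\]
A device outside $\cD_j$ has the same effect at $j'$, at $j$, and at every node downstream of $j$. Hence $\Gamma_s(\cD_j)=A_jB_j$, and
\begin{equation}
u_j=A_j+\rho_jB_j,\qquad u_{j'}=A_j+\rho_{j'}B_j.\label{eq:AB}
\end{equation}

Fix $\theta>0$ and let $\tau=\gamma/\theta$. Call $j\in\cN$ \emph{heavy} if $B_j>\theta|\cD_j|$. A heavy node has $\cD_j\neq\emptyset$, so $B_j>\theta$, and therefore $A_j\le\tau$.

Let $c$ be the last heavy node on the path from $0$ to $i$, with $c=0$ if there is none. Each later node $j$ on this path has $u_j-u_{j'}=(\rho_j-\rho_{j'})B_j\le(\rho_j-\rho_{j'})\theta D$. Summing gives
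\begin{equation}
u_i\le u_c+\theta D\rho_i.\label{eq:up}
\end{equation}

We claim that $u_c\le\sigma_i+\tau$. This is clear if $c=0$. Otherwise, descend from $c$ through heavy children until reaching a heavy node $a$ with no heavy child. Subtract the children's terms from $B_a>\theta|\cD_a|$. It follows that some device $d$ located at $a$ has $s_d=1$ and $w_d>\theta$. Since $\Gamma_s(\{d\})=w_d(u_a-w_d\rho_a)\le\gamma$, we obtain $(u_a-\tau)/\rho_a\le w_d$.

For each step $j'\to j$ of the descent, $A_j-\tau\le0$ and $0<\rho_{j'}\le\rho_j$. By \eqref{eq:AB},
\[
\frac{u_{j'}-\tau}{\rho_{j'}}=B_j+\frac{A_j-\tau}{\rho_{j'}}\le B_j+\frac{A_j-\tau}{\rho_j}=\frac{u_j-\tau}{\rho_j}.
\]
Thus $u_c\le w_d\rho_c+\tau$. Node $c$ lies on the paths from $0$ to both $i$ and $a$, so $w_d\rho_c\le w_dR_{ia}\le\sigma_i$. This proves the claim.

By \eqref{eq:up}, $u_i\le\sigma_i+\gamma/\theta+\theta D\rho_i$. Taking the infimum over $\theta>0$ completes the proof.

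\subsection{Proof of Theorem~\ref{th:radial}}

Let $\xi\ne\xi'$ lie in the support of a loss-minimizing recovery, and let $s=\xi-\xi'$. For $T\subseteq\cD$, move equal small masses from $\xi$ to $\xi-s_T$ and from $\xi'$ to $\xi'+s_T$. The result is again a recovery. The objective equals $E[\ip{\xi}{\xi}]-\ip{x}{x}$, so \eqref{eq:swap} and minimality give $\Gamma_s(T)\le0$. Lemma~\ref{lem:key} with $\gamma=0$ yields $\Delta_i\le\sigma_i$, and \eqref{eq:conseq} gives the other two bounds.

For sharpness, choose $d$ with $S_{id}=\sigma_i$. Let $x_d=t\in(0,1)$, and let all other coordinates of $x$ be $0$. The recovery is then unique. Its ripple is $\sigma_i$, its variance is $t(1-t)\sigma_i^2$, and its deviations are $(1-t)\sigma_i$ and $-t\sigma_i$. Take $t=1/2$ for the variance, and $t\to0$ or $t\to1$ for the deviation.

\subsection{Proof of Theorem~\ref{th:top}}

Suppose that $H$ has no cycle of length at least four. Then each of its blocks is a node, a line, or a triangle. Replace every triangle by the electrically equivalent star. This adds nodes without devices, leaves $R$ unchanged on the old nodes, and turns $H$ into a forest.

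Choose one root in each tree of $H$, and let $\mathbf e$ be the indicator vector of the roots. Then $\phi:=R\mathbf e$ is positive. Put $\Phi=\mathrm{diag}(\phi)$ and $L'=\Phi L\Phi$. The off-diagonal entries of $L'$ are $-\phi_i\phi_jc_{ij}$, and its $i$th row sum is $\phi_i\mathbf e_i$. So $L'$ is the reduced Laplacian of a radial network in which only the roots are joined to node $0$.

Give the devices of this network the steps $w'_d=\phi_{n_d}w_d$. Since $R=\Phi(L')^{-1}\Phi$, the form $\ip{\cdot}{\cdot}$ is the same for both networks, while $S=\Phi S'$ and $\sigma_i=\phi_i\sigma_i'$. Theorem~\ref{th:radial} now gives the first assertion.

Suppose next that $H$ has a cycle of length at least four. Take a path from $0$ that first meets the cycle at $o$, and take nodes $o,a,b,c$ in cyclic order. Give the path total resistance $1$ and each of the four arcs total resistance $4$. Attach all other nodes by pendant trees of $G$, and leave the remaining lines open for now. Place devices with steps $7,6,7$ at $a,b,c$. The rows of $S$ at $o,a,c$ are
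\[
(7,6,7),\qquad(28,18,14),\qquad(14,18,28).
\]
For every $s\in\{\pm1\}^3$, and for $s=(1,0,1)$, one of these rows has $|(Ss)_i|\ge\frac87\sigma_i$.

Let $x=(\frac12,\frac12,\frac12)$. We show that every recovery has two support points differing by such an $s$. This holds if the support contains opposite vertices of the cube. If it does not, it has at most one vertex on each of the four diagonals. Any three diagonals are linearly independent, and the only dependence among all four is given by the vertices of one parity. The support is therefore a parity class, and it contains two points differing by $(1,0,1)$.

Finally, give the open lines conductances tending to $0$. By continuity of $R$, we get $\kappa(G)\ge8/7$.

\subsection{Proof of Theorem~\ref{th:loops}: Upper Bound}

We write $R[I,J]$ for a submatrix, $R[I]$ for $R[I,I]$, and $I^c$ for $\cN\setminus I$. Two lemmas are needed.

\begin{lemma}\label{lem:minor}
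Let the network have at most $k$ loops, and let $I,J\subseteq\cN$ have equal size. If $|\alpha_iR_{ij}\beta_j|\le1$ for all $i\in I$ and $j\in J$, then $|\det(\alpha_iR_{ij}\beta_j)_{I\times J}|\le2^k$.
\end{lemma}

\begin{IEEEproof}
Jacobi's identity gives $\det R[I,J]=\pm\det L[J^c,I^c]/\det L$. Expand the numerator over bijections $J^c\to I^c$. Each nonzero term consists of a system $P$ of node-disjoint paths in $H$ joining $I$ to $J$, together with a permutation of the nodes outside its node set $V(P)$. Here the nodes of $I\cap J$ are paths of length zero. Sum over the permutations and use Jacobi's identity again:
\begin{equation}
\det R[I,J]=\sum_P\pm\Big(\prod_{e\in P}c_e\Big)\det R[V(P)].\label{eq:paths}
\end{equation}
For $I=\{i\}$ and $J=\{j\}$ all signs are positive, because a path with $l$ lines has cofactor sign $(-1)^l$ and $l$ factors $-c_e$. This case is the path formula of~\cite{jones}. Hence the term of any one path from $i$ to $j$ is at most $R_{ij}$.

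Since $R$ is positive definite, Fischer's inequality bounds $\det R[V(P)]$ by the product of the principal minors of the individual paths. So each term of \eqref{eq:paths} has absolute value at most $\prod_iR_{i\pi(i)}$ for a bijection $\pi:I\to J$. After scaling by $\alpha$ and $\beta$, this is at most $1$.

A system $P$ is determined by its set of lines, whose nodes of odd degree are exactly $I\triangle J$. Two such sets differ by an element of the cycle space of $H$ over $\mathbb F_2$. Thus there are at most $2^k$ terms.
\end{IEEEproof}

\begin{lemma}\label{lem:disc}
Let $n\ge3$, and let $Y$ be a matrix with at most $n$ rows. Suppose that, in absolute value, its entries are at most $1$ and its minors are at most $2^n$. Then some sign vector $y$ has $\|Yy\|_\infty\le C_0\psi(n)$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{IEEEproof}
We use the partial coloring lemma of~\cite{lm}, with its tolerance sent to zero by compactness. It states the following. Let $y^0\in[-1,1]^h$ and $a_j\in\mathbb R^h$, and let thresholds $\theta_j\ge0$ satisfy $\sum_j\exp(-\theta_j^2/16)\le h/16$. Then some $y\in[-1,1]^h$ has at least $h/2$ coordinates in $\{\pm1\}$ and satisfies $|a_j^\top(y-y^0)|\le\theta_j\|a_j\|_2$ for all $j$.

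Start at a vertex of $\{y:\|y\|_\infty\le1,\ Yy=0\}$. At most $n$ of its coordinates are \emph{free}, that is, in $(-1,1)$, and we change only these. For bounded $n$ they can be rounded arbitrarily. So assume that $n$ is large enough for $m:=\lceil8n/\log_2n\rceil$ to satisfy $32m\le n$.

Restrict $Y$ to the free columns and pad it with zeros to size $n\times n$. Let $\varsigma$ be its $m$th largest singular value. By the Cauchy--Binet formula, $\varsigma^{2m}$ is at most the sum of the squared minors of order $m$, which is at most $\binom nm^24^n\le16^n$. Hence $\varsigma\le4^{n/m}\le n^{1/4}$. We can therefore write $Y=Y_1+Y_2$, where $Y_1$ has rank at most $m$ and each row of $Y_2$ has Euclidean norm at most $n^{1/4}$.

Apply partial coloring repeatedly to the $h$ coordinates that are still free. Put $\theta=4\sqrt{\ln(32n/h)}$, so that $n\exp(-\theta^2/16)=h/32$.

If $h\ge32m$, give threshold $0$ to a basis of the row space of $Y_1$ and threshold $\theta$ to the rows of $Y_2$. The round changes each entry of $Yy$ by at most $\theta n^{1/4}$. All such rounds together contribute $O(n^{1/4}\ln^{3/2}n)$.

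If $h<32m$, give threshold $\theta$ to the rows of $Y$. The round contributes at most $4\sqrt{h\ln(32n/h)}$, which is increasing in $h\le n$. Since $h$ at least halves in each round, these rounds contribute at most
\[
\sum_{j\ge0}4\sqrt{32m\,2^{-j}\ln(2^jn/m)}=O\big(\sqrt{m\ln(n/m)}\big).
\]
Both contributions are $O(\psi(n))$.
\end{IEEEproof}

We now show that every subset of the devices has a sign vector $s$ with
\begin{equation}
|(Ss)_i|\le\Lambda\sigma_i\ \text{ for all }i,\qquad\Lambda:=1+4C_0\psi(4k).\label{eq:sign}
\end{equation}
Removing devices does not increase $\sigma$, so it suffices to treat the full set $\cD$.

\emph{Step 1: cutting the loops.} Take a rooted spanning forest of $H$. Let $F$ consist of the endpoints of the at most $k$ other lines of $H$, closed under lowest common ancestors. Then $|F|\le4k$. Each component of $H-F$ is a subtree of the forest. It is joined to $F$ by at most one line upward. It is also joined to $F$ by at most one line downward, since two nodes of $F$ directly below it would have their lowest common ancestor inside it.

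Let $R^0$ be $L[F^c]^{-1}$, extended by zeros. For $f\in F$, put $h_f(i)=\sum_{l\notin F}R^0_{il}c_{lf}$ when $i\notin F$, where $c_{lf}=0$ if there is no such line. When $i\in F$, put $h_f(i)=1$ if $i=f$ and $0$ otherwise. The identity $LR=I$ gives
\begin{equation}
R_{ij}=R^0_{ij}+\sum_{f\in F}h_f(i)R_{fj}.\label{eq:dec}
\end{equation}
All terms are nonnegative, and for each $i$ at most two of the $h_f(i)$ are nonzero.

\emph{Step 2: signs within components.} The matrix $R^0$ belongs to the network in which $F$ is merged with the substation. That network has no loops. For the devices outside $F$, choose signs $s$ that minimize its quadratic form. The uniform distribution on $(\mathbf1\pm s)/2$ is then loss-minimizing there for $x_d\equiv\frac12$. By Theorem~\ref{th:top},
\begin{equation}
\Big|\sum_ds_dw_dR^0_{in_d}\Big|\le\max_dw_dR^0_{in_d}\le\sigma_i.\label{eq:inner}
\end{equation}
Put $s_d=1$ for the devices at nodes of $F$. A \emph{group} is either one such device or the set of all devices in one component of $H-F$. Since $R^0$ is block diagonal, \eqref{eq:inner} remains true if the signs of any groups are reversed.

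\emph{Step 3: signs of the groups.} For a group $K$, put $b_{Kf}=\sum_{d\in K}s_dw_dh_f(n_d)$. This is nonzero for at most two $f$. By \eqref{eq:dec} and symmetry of $R$, the group contributes $\sum_fR_{if}b_{Kf}$ to $(Ss)_i$ when $i\in F$.

On a component joined to $f$, the function $h_f$ is a positive multiple of a single row of $R^0$. Hence \eqref{eq:inner} gives $|b_{Kf}|\le\max_{d\in K}w_dh_f(n_d)$. For a single device this is trivial. Using \eqref{eq:dec} again, we get $R_{if}|b_{Kf}|\le\sigma_i$.

For $i\in F$ with $\sigma_i>0$, define
\[
Y_{iK}:=\frac1{2\sigma_i}\sum_{f\in F}R_{if}b_{Kf}.
\]
Each column of $Y$ is the average of two vectors of the form $(R_{if}b_{Kf}/\sigma_i)_i$, possibly zero, with entries in $[-1,1]$. By multilinearity, each minor of $Y$ is an average of determinants of such vectors. Such a determinant vanishes if some $f$ is repeated. Otherwise its absolute value is at most $2^k$ by Lemma~\ref{lem:minor}.

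Apply Lemma~\ref{lem:disc} with $n=4k$, and multiply each group by its resulting sign. Then $|(Ss)_f|\le2C_0\psi(4k)\sigma_f$ for all $f\in F$; the rows with $\sigma_f=0$ vanish identically. For any node $i$, \eqref{eq:dec} implies $h_f(i)\sigma_f\le\sigma_i$. Thus \eqref{eq:dec} and \eqref{eq:inner} give
\[
|(Ss)_i|\le\sigma_i+\sum_{f\in F}h_f(i)|(Ss)_f|\le\Lambda\sigma_i,
\]
which is \eqref{eq:sign}.

\emph{Step 4: from signs to a recovery.} Suppose that $2^jx$ is integral for some $j\ge1$. Apply \eqref{eq:sign} to the devices for which $2^jx_d$ is odd, and replace $x$ by $x\pm2^{-j}s$ using a fair coin. This preserves the mean, stays in the unit cube, and makes $2^{j-1}x$ integral. Repeating, we obtain a recovery with $|(S(\xi-x))_i|\le\Lambda\sigma_i$, and so $\Delta_i\le2\Lambda\sigma_i$.

For general $x$, take dyadic approximations and a convergent subsequence of their recoveries. The support of the limit is eventually contained in their supports, so the same ripple bound holds. Hence $\kappa_k\le2\Lambda=O(\psi(k))$.

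\subsection{Proof of Theorem~\ref{th:loops}: Lower Bound}

Let $\ell\ge2$, $m=2^\ell$, and $b=\lfloor\log_2\ell\rfloor$. Define $W_{ju}=(-1)^{j\cdot u}$ for $j,u\in\{0,1\}^\ell$, so that $|\det W|=m^{m/2}$.

\emph{Set points.} The set $\{y:\|Wy\|_1\le m^{3/2}/12\}$ has volume $(m/6)^m/m!\le(\mathrm e/6)^m<2^{-m}$. Its translates by $\{0,1\}^m$ cannot cover the unit cube. So some $x^\circ\in[0,1]^m$ satisfies
\begin{equation}
\|W(\xi-x^\circ)\|_1>m^{3/2}/12\quad\text{for all }\xi\in\{0,1\}^m.\label{eq:vol}
\end{equation}

\emph{Network.} Create nodes $(\beta,t,u,\tau)$ for $1\le\beta\le b$, $0\le t\le\ell$, $u\in\{0,1\}^\ell$, and $\tau\in\{\pm1\}$. We call $t$ the layer. Join $(\beta,t-1,u,\tau)$ to $(\beta,t,u',\tau(-1)^{u_tu'_t})$ for both vectors $u'$ that agree with $u$ outside coordinate $t$. In layer $\ell+1$, create output nodes $(j,\tau_1,\dots,\tau_b)$ for $j\in\{0,1\}^\ell$ and $\tau_\beta\in\{\pm1\}$. Join each of them to the $b$ nodes $(\beta,\ell,j,\tau_\beta)$.

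This graph $H$ has $4bm\ell+bm2^b\le5bm\ell$ lines, and hence at most that many loops. Give its lines conductance $\zeta$, and join every node to the substation with conductance $1$. At each node $(\beta,0,u,+1)$, place a device with step $1$ and set point $x^\circ_u$.

\emph{Sensitivities.} Let $L_H$ be the unweighted Laplacian of $H$. For small $\zeta$ we have $R=\sum_{r\ge0}(-\zeta L_H)^r$. So, as $\zeta\to0$, the entry of $\zeta^{-\ell-1}R$ between layers $0$ and $\ell+1$ tends to the number of paths that advance one layer at each step. From $(\beta,0,u,+1)$ to $(j,\tau_1,\dots,\tau_b)$ there is one such path if $\tau_\beta=W_{ju}$, and none otherwise. The output rows of $\zeta^{-\ell-1}S$ thus tend to the binary matrix with entries $(1+\tau_\beta W_{ju})/2$.

\emph{Deviation.} Take any outcome $\xi=(\xi^1,\dots,\xi^b)$, and put $y^\beta=W(\xi^\beta-x^\circ)$. By \eqref{eq:vol} and averaging, some $j$ has $\sum_\beta|y^\beta_j|\ge b\sqrt m/12$. Choose $\tau_\beta$ with $\tau_\beta y_j^\beta=|y^\beta_j|$. For the limiting matrix, the deviations at the outputs $(j,\tau)$ and $(j,-\tau)$ differ by exactly this sum. One of them is therefore at least $b\sqrt m/24$ in absolute value.

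There are finitely many outcomes. So, for small enough $\zeta$, every outcome has a node $i$ with $\sigma_i>0$ and $|\hat v_i-\hat v_i^*|\ge b\sqrt m\,\sigma_i/25$. By \eqref{eq:conseq}, $\kappa(G)\ge b\sqrt m/25$.

For large $k$, choose the largest $\ell$ with $5bm\ell\le k$. Then $bm\ell=\Theta(k)$, $\ell=\Theta(\ln k)$, and $b=\Theta(\ln\ln k)$. Hence $b^2m=\Theta(\psi(k)^2)$. Bounded values of $k$ are covered by $\kappa_k\ge1$.

\subsection{Proof of Proposition~\ref{pro:alg}}

The sum $\sum_t\ip{\xi^t}{\xi^t}$ is nonnegative, and by Cauchy--Schwarz it is at most $QD^2\max_dw_d^2R_{n_dn_d}$. By \eqref{eq:swap}, each exchange lowers it by more than $2\gamma$. There are thus at most $8\chi QD^3/\epsilon^2\le24\chi D^4/\epsilon^3$ exchanges.

Exchanges preserve the average $y$ of the vectors $\xi^t$, and $E[y]=x$. So the output is a recovery. At termination, Lemma~\ref{lem:key} shows that the values $(S\xi^t)_i$ lie in an interval of length $(1+\epsilon/2)\sigma_i$. This interval contains $(Sy)_i$, and $|(S(y-x))_i|\le D\sigma_i/Q\le\epsilon\sigma_i/2$. The deviation bound follows, and so does the ripple bound when $y=x$. Conditioning on $y$ gives
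\[
Var(\hat v_i)\le\frac{(1+\epsilon/2)^2\sigma_i^2}{4}+\frac{D\sigma_i^2}{4Q^2}\le\frac{(1+\epsilon)^2\sigma_i^2}{4}.
\]

\subsection{Proof of Proposition~\ref{pro:loop}}

The argument is a standard one in stochastic approximation. Let $\omega>0$ be the modulus of strong convexity of $C$, and let $\mu^*$ be an optimal multiplier, which exists by Slater's condition. The map $z^\sharp$ is Lipschitz, and $z^\sharp(\mu^*)=z^{\rm opt}$. For $\mu\ge0$, add the strong convexity inequalities at the minimizers $z^\sharp(\mu)$ and $z^{\rm opt}$. Since $(\mu-\mu^*)^\top g(z^{\rm opt})\le0$, this gives
\begin{equation}
(\mu-\mu^*)^\top g(z^\sharp(\mu))\le-\omega\|z^\sharp(\mu)-z^{\rm opt}\|^2.\label{eq:mono}
\end{equation}

Let block $t$ consist of the iterations $tM\le\nu<(t+1)M$, and let $\bar\lambda_t$ be the sum of its stepsizes. Put
\[
V_t=\|\mu(tM)-\mu^*\|^2,\qquad e_t=\|z^\sharp(\mu(tM))-z^{\rm opt}\|.
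\]
All injections are bounded. Within block $t$ we therefore have $\mu(\nu)=\mu(tM)+O(\bar\lambda_t)$ and $g(z(\nu+1))=g(z(tM+1))+O(\bar\lambda_t)$. Given the history $\mathcal F_t$ before the block, $g(z(tM+1))$ has mean $g(z^\sharp(\mu(tM)))$. Nonexpansiveness of the projection in \eqref{eq:dual}, together with \eqref{eq:mono}, yields
\[
E[V_{t+1}\mid\mathcal F_t]\le(1+a_t)V_t+a_t-2\omega\bar\lambda_te_t^2
\]
with deterministic $a_t=O(\bar\lambda_t^2)$. The Robbins--Siegmund theorem~\cite{rs} states that, for such a recursion with $V_t\ge0$ and $\sum a_t<\infty$, the nonnegative subtracted terms are almost surely summable. So $\sum\bar\lambda_te_t^2<\infty$ almost surely.

Since $\sum\bar\lambda_t=\infty$, we get $\liminf e_t=0$. Also $|e_{t+1}-e_t|=O(\bar\lambda_t)$. For any $r>0$, each late passage of $e_t$ from above $2r$ to below $r$ thus adds at least a fixed positive amount to $\sum\bar\lambda_te_t^2$. There can be only finitely many such passages. Hence $e_t\to0$, and $z^\sharp(\mu(\nu))\to z^{\rm opt}$.

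The implemented voltage at node $i$ is the voltage at $z^{\rm opt}$, plus a term tending to zero, plus the recovery error. The first lies in $[\underline v_i+\delta_i,\overline v_i-\delta_i]$. By Proposition~\ref{pro:alg}, the last is at most $(1+\epsilon)\bar\sigma_i<\delta_i$ in absolute value. The original limits therefore hold from some iteration on.

\end{document}
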